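\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}

\title{Tail Probabilities, Random Series, and Rescaled Limits of Compositional Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Liang and Tran-Bach on the rescaled limits and phase transitions of compositional kernels. The original proof quotes the Kesten--Stigum theorem. We replace it by one non-asymptotic inequality, which bounds the kernel on both sides by the Laplace transform of a random series and yields both directions of the $k\log k$ criterion. The continuous density of the limit follows from a telescoping sum. The argument uses no trees, martingales, changes of measure, or truncations. Two clauses of the theorem are false as printed. We give counterexamples, prove these clauses for every activation for which they hold, and determine the limit in the remaining cases.
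\end{abstract}

\section{Introduction}

A wide neural network with random weights acts on the correlation of two inputs by applying one fixed function at each layer. The iterates of this function are the compositional kernels of \citet{CS09} and \citet{DFS16}. For a normalized activation the function is a probability generating function, and \citet{LT20} used this fact to relate deep networks to branching processes. Their main result (Theorem~3.4 there) sorts activations into three phases, according to the behavior of the deep kernel near correlation one.

In this paper, we prove that classification directly. Its difficulty lies in two classical facts about branching processes: the Kesten--Stigum criterion for a non-trivial limit, and the existence of a continuous density for that limit. We assume neither. The proof is organized around the following questions.

\medskip
\noindent\textbf{Non-triviality of the limit.} Why does a $k\log k$ moment decide whether the rescaled kernel collapses to a constant? Lemma~\ref{lem:sandwich} bounds the kernel above and below in terms of a single series $\sum_j N_j/\mu^j$ with i.i.d.\ coefficients. The limit is non-trivial exactly when this series converges.

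\medskip
\noindent\textbf{Regularity of the limit.} Why does the limiting law have a continuous density? Its characteristic function traces a curve made of the successive images of one arc. Lemma~\ref{lem:density} bounds the lengths of these images by the terms of a telescoping sum.

\medskip
\noindent\textbf{The correct phases.} What happens when the moment is infinite? The answer printed in \citet{LT20} is not correct in general, and the density claim there has one family of exceptions. Theorem~\ref{thm:main} is the corrected statement, under the original hypotheses. Remark~\ref{rem:corrections} shows that both changes are forced.

\subsection{Related Work}

The branching process facts behind Theorem~\ref{thm:main} are all classical, and our contribution is the proof. The criterion is due to \citet{KS66}. Three kinds of proof are in common use.

The spine proof of \citet{LPP95} is the usual standard of simplicity; see \citet{Iye26} for a recent extension. It constructs a size-biased measure on trees with a distinguished path and computes its Radon--Nikodym derivatives. It then transfers the question to the new measure by a Lebesgue decomposition, and controls the resulting process with immigration by a conditional submartingale and the Borel--Cantelli lemmas. We keep only the Borel--Cantelli step (Lemma~\ref{lem:series}), which we take from that proof. The other steps are replaced by Lemma~\ref{lem:sandwich}, whose proof consists of two displayed lines. Our series is a close relative of theirs, since $N_j$ has the law of the number of siblings on one side of the spine.

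The truncation proofs \citep{AH83,Tan88} compare the population martingale with a truncated version, and estimate the variance and the loss of mean. No such approximation is made here.

The generating function proofs \citep{Sen68,AN72} are the closest to ours. The telescoping product \eqref{eq:product} belongs to that tradition, as does its subcritical counterpart \citep{HSV67}. \citet{Sag15} uses tail generating functions to shorten the proofs in continuous time. Classically, one compares the orbit with geometric sequences, turns the product into a series, and turns the series into an integral that is finite under the moment condition. We instead bound the orbit from its two endpoints, with the same ratio $\mu$ on both sides. Both bounds on the product are then exact values of one Laplace transform, with no auxiliary constants, inverse iterates, or norming sequences.

For the density, the idea of proving that the derivative of the characteristic function is integrable goes back to \citet{KS66}; see also \citet{Ath71}, \citet{DS76}, and \citet{DGK19}. The usual argument establishes geometric decay of the derivatives of the iterates. We replace that step by one application of convexity. We have not found this shortcut or the two-sided bound \eqref{eq:sandwich} in the literature. The remaining steps are standard, and we prove them for completeness.

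\section{Preliminary}
\label{sec:prelim}

\paragraph{Compositional kernels.}
Let $h_0,h_1,\ldots$ be the Hermite polynomials, orthonormal for the standard Gaussian measure. Throughout, the activation $\sigma=\sum_{k\geq0}a_kh_k$ satisfies $\sum_{k\geq0}a_k^2=1$, and $Y$ is a random variable with $\PP(Y=k)=a_k^2$.

\begin{definition}[Compositional kernel]
Let $G(s):=\EE[s^Y]=\sum_{k\geq0}a_k^2s^k$ for complex $|s|\leq1$. The kernel of depth $L$, written $K_\sigma^{(L)}$ or simply $K_L$, is the $L$-fold composition of $G$, with $K_0(s)=s$. Set
\begin{align}
\mu:=\sum_{k\geq0}a_k^2\,k,\qquad \mu_\star:=\sum_{k>2}a_k^2\,k\log k,
\end{align}
both possibly infinite. Let $\xi$ be the smallest fixed point of $G$ in $[0,1]$.
\end{definition}

This is the kernel of \citet{LT20}. Mehler's formula explains its connection with networks, but is not needed below. Each $K_L$ is a probability generating function (PGF), being a composition of PGFs. In particular, it is continuous on the closed unit disc, and non-decreasing and convex on $[0,1]$.

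\paragraph{Tail probabilities.}
For $s\in[0,1)$, summing a geometric series gives
\begin{align}
\label{eq:tail}
R(s):=\frac{1-G(s)}{1-s}=\EE\Big[\sum_{0\leq k<Y}s^k\Big]=\sum_{k\geq0}\PP(Y>k)\,s^k.
\end{align}
Thus $R$ is non-decreasing, $R(0)\leq1$, and $R(s)\to\mu$ as $s\uparrow1$. If $\mu<\infty$, Jensen's inequality and the bound $R\leq\mu$ give, respectively,
\begin{align}
\label{eq:onestep}
G(s)\geq s^\mu\qquad\text{and}\qquad 1-G(s)\leq\mu(1-s),\qquad s\in(0,1].
\end{align}

\begin{proposition}[Unscaled limit]
\label{prop:unscaled}
Suppose $a_1^2\neq1$. Then $\xi<1$ if and only if $\mu>1$. Moreover, $G(s)<s$ for $s\in(\xi,1)$, and $K_L(s)\to\xi$ for every $s\in[0,1)$.
\end{proposition}

\paragraph{Transforms.}
Besides elementary integration theory and the Borel--Cantelli lemmas, we quote only the following textbook facts. All other proofs are given in full in Appendix~\ref{app}.

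\begin{proposition}[Sections XIII.1 and XV.3 in \citealp{Fel71}]
\label{prop:transforms}
\leavevmode
\begin{itemize}
\item[(a)] A probability law on $[0,\infty)$ is determined by its Laplace transform. If the Laplace transforms of a sequence of such laws converge on $(0,\infty)$ to a function $\varphi$ with $\varphi(0+)=1$, then the laws converge weakly to a probability law with Laplace transform $\varphi$.
\item[(b)] A probability law on $\mathbb{R}$ with an integrable characteristic function has a continuous density.
\end{itemize}
\end{proposition}

\section{Compositional Kernel and Random Series}
\label{sec:main}

\subsection{Warm up: A two-sided bound}

Suppose that $1<\mu<\infty$. By \eqref{eq:tail}, the function $R/\mu$ is itself a PGF. Let $N,N_1,N_2,\ldots$ be i.i.d.\ with this PGF, that is, $\PP(N=k)=\PP(Y>k)/\mu$. Define
\begin{align}
S_L:=\sum_{j=1}^L\frac{N_j}{\mu^j},\qquad S:=\sum_{j=1}^\infty\frac{N_j}{\mu^j}\in[0,\infty].
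\end{align}

\begin{lemma}[Two-sided bound: kernel and random series]
\label{lem:sandwich}
Let $1<\mu<\infty$, $t>0$, and $L\geq1$. Put $\rho=e^{-t/\mu^L}$ and $u=1-K_L(\rho)$. Then
\begin{align}
\label{eq:sandwich}
\EE\big[e^{-tS_L}\big]\;\leq\;\frac{u}{\mu^L(1-\rho)}\;\leq\;\EE\big[e^{-uS_L}\big].
\end{align}
\end{lemma}

The denominator tends to $t$ as the depth grows. If $S$ is finite, the left inequality keeps $u$ away from zero. If $S$ is infinite, the right inequality forces $u$ to zero, because $u$ itself appears in the exponent. The next lemma says which case occurs.

\begin{lemma}[Dichotomy for the series]
\label{lem:series}
Let $1<\mu<\infty$. If $\mu_\star<\infty$, then $S<\infty$ almost surely. If $\mu_\star=\infty$, then $S=\infty$ almost surely.
\end{lemma}

\subsection{Rescaled limits and the three phases}

We now state the main result. Since $K_\sigma^{(L)}(1)=1$, every limit below equals $1$ at $t=0$.

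\begin{theorem}[Rescaled limits: Theorem 3.4 in \citealp{LT20}, corrected]
\label{thm:main}
For every normalized activation $\sigma$, the following hold.
\begin{itemize}
\item[(i)] Suppose $\mu\leq1$. If $a_1^2\neq1$, then $K_\sigma^{(L)}(e^{-t})\to1$ for all $t\geq0$. If $a_1^2=1$, then $K_\sigma^{(L)}(e^{-t})=e^{-t}$ for all $L$.
\item[(ii)] Suppose $\mu>1$ and $\mu_\star<\infty$. Then $\xi<1$, and there is a positive random variable $W_\sigma$, unique in law, such that
\begin{align}
\label{eq:limit}
\lim_{L\to\infty}K_\sigma^{(L)}\big(e^{-t/\mu^L}\big)=\xi+(1-\xi)\,\EE\big[e^{-tW_\sigma}\big],\qquad t\geq0.
\end{align}
It has a continuous density on $(0,\infty)$, unless $\sigma=\pm h_k$ for some $k\geq2$, in which case $W_\sigma=1$.
\item[(iii)] Suppose $1<\mu\leq\infty$ and $\mu_\star=\infty$. Then, for all real $m>0$ and $t>0$,
\begin{align}
\lim_{L\to\infty}K_\sigma^{(L)}\big(e^{-t/m^L}\big)=
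\begin{cases}
\xi,&\text{if } m<\mu,\\
1,&\text{if } m\geq\mu.
\end{cases}
\end{align}
\end{itemize}
\end{theorem}

The proof combines the two-sided bound with two more lemmas. The first supplies the density in (ii), and the second covers the case $m<\mu$ in (iii).

\begin{lemma}[Continuous density]
\label{lem:density}
Let $1<\mu<\infty$. Let $V\geq0$ be a non-constant random variable with mean $1$, whose characteristic function satisfies $\psi(\mu\theta)=G(\psi(\theta))$ for all real $\theta$. Then the law of $V$, restricted to $(0,\infty)$, has a continuous density.
\end{lemma}

\begin{lemma}[Slower rescalings]
\label{lem:slow}
Let $1<\mu\leq\infty$, $0<m<\mu$, and $t>0$. Then $K_L(e^{-t/m^L})\to\xi$.
\end{lemma}

\begin{remark}[The two corrections]
\label{rem:corrections}
The printed part (ii) asserts a density without exception. For $\sigma=\pm h_k$ with $k\geq2$, however, we have $G(s)=s^k$, $\xi=0$, and $K_L(e^{-t/k^L})=e^{-t}$. Hence $W_\sigma=1$.

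The printed part (iii) asserts the limit $0$ for all $m,t>0$. Take $a_0=a_1=0$ and $a_k^2$ proportional to $(k\log k)^{-2}$ for $k\geq2$. Then $1<\mu<\infty$ and $\mu_\star=\infty$, yet \eqref{eq:onestep} gives $K_L(e^{-t/\mu^L})\geq e^{-t}$ for every $L$. The error comes from the form in which the Kesten--Stigum theorem is quoted in the appendix of \citet{LT20}. By Theorem~\ref{thm:main}, the printed part (iii) holds exactly when $\mu=\infty$ and $a_0=0$.
\end{remark}

\begin{remark}[The origin]
The half-line $\mathbb{R}^+$ of the printed theorem must be read as $(0,\infty)$. For $G(s)=(s+s^5)/2$ we have $\mu=3$ and $\xi=0$, and the limit $\varphi$ in \eqref{eq:limit} satisfies $\varphi(3t)=G(\varphi(t))\geq\varphi(t)/2$. Hence $3^n\varphi(3^n)\to\infty$. A density bounded near $0$ would give $\varphi(t)=O(1/t)$.
\end{remark}

\begin{remark}[Recovering the Kesten--Stigum theorem]
Nothing is lost by working with kernels. Let $(Z_L)$ be the Galton--Watson process with offspring variable $Y$, where $1<\mu<\infty$. The non-negative martingale $Z_L/\mu^L$ converges almost surely, and its limit has Laplace transform $\lim_LK_L(e^{-t/\mu^L})$. The proof of Theorem~\ref{thm:main} shows that this limit is zero if $\mu_\star=\infty$, and otherwise has mean $1$ and mass $\xi$ at zero. This is Theorem~A of \citet{LPP95}.
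\end{remark}

\appendix

\section{Proofs}
\label{app}

\subsection{Proofs in Section~\ref{sec:prelim}}

\begin{proof}[Proof of Proposition~\ref{prop:unscaled}]
By \eqref{eq:tail}, the function $R$ is either the constant $\mu=a_1^2<1$, or increases strictly from $R(0)\leq1$ towards $\mu$. So $R<1$ on $[0,1)$ if $\mu\leq1$, while $R$ takes the value $1$ exactly once there if $\mu>1$. Since
\[
G(s)-s=(1-s)(1-R(s)),
\]
we have $\xi<1$ exactly when $\mu>1$. Also $G(s)>s$ on $[0,\xi)$ and $G(s)<s$ on $(\xi,1)$. As $G$ is non-decreasing and fixes $\xi$, the orbit of any $s\in[0,1)$ is monotone and stays between $s$ and $\xi$. Its limit is a fixed point, and so equals $\xi$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Let $s_j:=K_{L-j}(\rho)\in(0,1)$, so that $s_L=\rho$, $s_{j-1}=G(s_j)$, and $s_0=1-u$. By \eqref{eq:tail} and independence,
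\begin{align}
\label{eq:product}
\frac{u}{\mu^L(1-\rho)}=\prod_{j=1}^L\frac{1-s_{j-1}}{\mu(1-s_j)}=\prod_{j=1}^L\frac{R(s_j)}{\mu}=\EE\Big[\prod_{j=1}^Ls_j^{N_j}\Big].
\end{align}
Iterating the first inequality of \eqref{eq:onestep} from $s_L$ to $s_j$, and the second from $s_j$ to $s_0$, gives
\begin{align}
e^{-t/\mu^j}=\rho^{\mu^{L-j}}\;\leq\;s_j\;\leq\;1-u/\mu^j\;\leq\;e^{-u/\mu^j}.
\end{align}
Substitute the outer bounds into the last expression in \eqref{eq:product}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:series}]
We have
\[
\mu\,\EE[\log(1+N)]=\sum_{k\geq0}\PP(Y>k)\log(1+k)=\EE[\log(Y!)].
\]
Since $k\log k-k\leq\log(k!)\leq k\log k$ and $\mu<\infty$, this is finite if and only if $\mu_\star<\infty$. By the tail-sum formula for a mean, the same criterion decides the convergence of $\sum_j\PP(1+N_j>c^j)$, for any fixed $c>1$. Now apply the Borel--Cantelli lemmas. If $\mu_\star<\infty$, then almost surely $N_j\leq\mu^{j/2}$ for all large $j$, so $S<\infty$. If $\mu_\star=\infty$, then almost surely $1+N_j>\mu^j$ infinitely often, so $S=\infty$.
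\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Take $x\neq y$ in the support of $V$. If $|\psi(\theta)|=1$, then $e^{i\theta V}$ is almost surely constant, so $e^{i\theta x}=e^{i\theta y}$. Hence $|\psi|<1$ on $(0,2\pi/|x-y|)$. Fix an interval $[b,\mu b]$ inside this one. Choose $r\in(\xi,1)$ so close to $1$ that $|\psi|\leq G(r)$ on $[b,\mu b]$. By Proposition~\ref{prop:unscaled}, $G(r)<r$.

Since $\EE[V]=1$, the function $\psi$ is continuously differentiable with $|\psi'|\leq1$. Differentiating $\psi(\mu^n\theta)=K_n(\psi(\theta))$ on $[b,\mu b]$ gives, for every $n\geq0$,
\begin{align}
\int_{\mu^nb}^{\mu^{n+1}b}|\psi'(\theta)|\,d\theta
&=\int_b^{\mu b}\big|K_n'(\psi(\theta))\big|\,|\psi'(\theta)|\,d\theta\notag\\
&\leq\mu b\,K_n'(G(r))\;\leq\;\mu b\,\frac{K_n(r)-K_{n+1}(r)}{r-G(r)}.
\end{align}
The first inequality holds because $K_n'$ has non-negative coefficients. The second is the convexity of $K_n$ on $[G(r),r]$. The right side telescopes in $n$, so $\psi'$ is integrable on $[b,\infty)$. As $|\psi'|$ is bounded and even, it is integrable on $\mathbb{R}$.

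Finally, $-i\psi'(\theta)=\EE[Ve^{i\theta V}]$ is the characteristic function of the probability law $v\,\PP(V\in dv)$. By Proposition~\ref{prop:transforms}(b), this law has a continuous density $g$. So $V$ has the density $g(v)/v$ on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Choose $r\in(0,1)$ with $R(r)>\max\{m,1\}$. Then $G(r)<r$, so $G$ maps $[0,r]$ into itself. Put $\rho_L=e^{-t/m^L}$, fix $k$, and let $L\geq k$. If $K_{L-k}(\rho_L)>r$, then all earlier iterates of $\rho_L$ also exceed $r$, and \eqref{eq:tail} gives
\[
1\geq1-K_{L-k}(\rho_L)\geq R(r)^{L-k}(1-\rho_L)\geq\tfrac12R(r)^{L-k}\min\{1,t/m^L\}.
\]
This is impossible for large $L$. Hence $K_L(0)\leq K_L(\rho_L)\leq K_k(r)$ for all large $L$. Let $L\to\infty$ and then $k\to\infty$. Both bounds tend to $\xi$ by Proposition~\ref{prop:unscaled}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
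Part (i) follows from Proposition~\ref{prop:unscaled} if $a_1^2\neq1$, and from $G(s)=s$ if $a_1^2=1$. The case $m<\mu$ of (iii) is Lemma~\ref{lem:slow}. In all remaining cases $1<\mu<\infty$, since $\mu_\star<\infty$ implies $\mu<\infty$.

Put $\varphi_L(t):=K_L(e^{-t/\mu^L})$. By \eqref{eq:onestep},
\[
\varphi_{L+1}(t)=K_L\big(G(e^{-t/\mu^{L+1}})\big)\geq\varphi_L(t).
\]
So $\varphi_L(t)$ increases to a limit $\varphi(t)\in[e^{-t},1]$. For $t>0$, the middle term of \eqref{eq:sandwich} therefore tends to $(1-\varphi(t))/t$.

\medskip
\noindent\textbf{Part (iii), $m\geq\mu$.}
Here $S=\infty$ almost surely, by Lemma~\ref{lem:series}. Suppose that $\delta:=1-\varphi(t)>0$. Then $u\geq\delta$ at every depth, and the upper bound in \eqref{eq:sandwich} gives $\delta/t\leq\lim_L\EE[e^{-\delta S_L}]=0$, a contradiction. Hence $1\geq K_L(e^{-t/m^L})\geq\varphi_L(t)\to1$.

\medskip
\noindent\textbf{Part (ii).}
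Let $Z_L$ be any random variable with PGF $K_L$. Then $\varphi_L$ is the Laplace transform of $Z_L/\mu^L$. By Proposition~\ref{prop:transforms}(a), $Z_L/\mu^L$ converges in law to some $V\geq0$ with Laplace transform $\varphi$. Let $\psi$ be the characteristic function of $V$. Evaluate $K_{L+1}=G\circ K_L$ at $e^{-t/\mu^L}$ and at $e^{i\theta/\mu^L}$, and let $L\to\infty$. This gives
\begin{align}
\label{eq:functional}
\varphi(\mu t)=G(\varphi(t)),\qquad\psi(\mu\theta)=G(\psi(\theta)).
\end{align}
The lower bound in \eqref{eq:sandwich}, together with $\varphi(t)\geq e^{-t}$, gives
\[
\EE\big[e^{-tS}\big]\leq\EE\Big[\frac{1-e^{-tV}}{t}\Big]\leq1.
\]
Here $S<\infty$ almost surely, by Lemma~\ref{lem:series}. Letting $t\downarrow0$ yields $\EE[V]=1$ by monotone convergence. In particular $\varphi(1)<1$, so \eqref{eq:functional} and Proposition~\ref{prop:unscaled} give
\[
\PP(V=0)=\lim_{n\to\infty}\varphi(\mu^n)=\lim_{n\to\infty}K_n(\varphi(1))=\xi<1.
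\]
Let $W_\sigma$ have the law of $V$ conditioned on $V>0$. Then \eqref{eq:limit} holds, and it determines the law of $W_\sigma$ by Proposition~\ref{prop:transforms}(a).

If $V$ is not constant, Lemma~\ref{lem:density} shows that $W_\sigma$ has a continuous density on $(0,\infty)$. If $V$ is constant, then $V=1$, and \eqref{eq:functional} reads $\EE[e^{-tY}]=e^{-\mu t}$. Thus $Y=\mu$ almost surely, that is, $\sigma=\pm h_k$ with $k=\mu\geq2$. Conversely, for such $\sigma$ we have $\varphi_L(t)=e^{-t}$ for all $L$, so $W_\sigma=1$.
\end{proof}

\end{document}
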